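# A short proof of the learning rates for multi-kernel regularized classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization with a convex loss over a union of reproducing kernel Hilbert spaces is considered. We give an elementary and self-contained proof of the main error bound of Wu, Ying and Zhou for this scheme. The excess error is reduced to one penalized supremum over the whole hypothesis space, which is estimated by one symmetrization and one chaining sum. Talagrand's inequality, the contraction principle, peeling, fixed points and iteration are not needed. The rate is obtained with no loss in the exponent. The growth condition on the loss function is needed only to make the dependence on the confidence level logarithmic.

*Keywords:* Classification; Multi-kernel regularization; Learning rate; Symmetrization; Chaining

## 1. Introduction

We study the rate at which multi-kernel regularized classifiers approach the smallest possible error. Let $X$ be a compact metric space, $Y=\{1,-1\}$, and $\rho$ a probability distribution on $Z=X\times Y$. The sample $\mathbf z=(z_i)_{i=1}^m$ consists of independent draws $z_i=(x_i,y_i)$ from $\rho$.

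**Definition 1.** A *normalized classifying loss* is a convex function $\phi:\mathbb R\to\mathbb R_+$ with $\phi'(0)<0$ whose smallest zero is $1$.

Fix such a loss and write $\mathcal E(f)=\int_Z\phi(yf(x))\,d\rho$. As in [14], $f_\rho^\phi$ denotes a minimizer of $\mathcal E$ over all measurable functions, chosen with values in $[-1,1]$. The *projection* of $f$ is $\pi(f)=\max\{-1,\min\{1,f\}\}$. It has the same sign as $f$.

**Definition 2.** Let $\{K_\sigma:\sigma\in\Sigma\}$ be Mercer kernels on $X$, with reproducing kernel Hilbert spaces $(\mathcal H_\sigma,\|\cdot\|_\sigma)$. Put $\mathcal H_\Sigma=\bigcup_\sigma\mathcal H_\sigma$ and $\|f\|_\Sigma=\inf\{\|f\|_\sigma:\sigma\in\Sigma,\ f\in\mathcal H_\sigma\}$. The *multi-kernel regularized classifier* with parameter $\lambda>0$ is $\operatorname{sgn}(f_{\mathbf z})$, where

$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H_\Sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\Sigma^2\Big\}.\tag{1.1}$$

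Following [14], we assume that a minimizer exists. Section 4 shows how to do without this assumption.

**Definition 3.** For $\mathbf x\in X^N$ let $d_{\mathbf x}(f,\tilde f)^2=\frac1N\sum_{i=1}^N(f(x_i)-\tilde f(x_i))^2$. The *empirical covering number* $\mathcal N(\varepsilon)$ is the supremum, over all $N$ and $\mathbf x$, of the least size of an $\varepsilon$-net of $B_1=\{f\in\mathcal H_\Sigma:\|f\|_\Sigma\le1\}$ with respect to $d_{\mathbf x}$.

There are three main hypotheses, with exponents $\tau\in[0,1]$, $p\in(0,2)$, $\beta\in(0,1]$ and positive constants $c_\tau,c_p,c_\beta$. They concern the variance, the capacity and the regularization error:

$$\int_Z\big(\phi(yf(x))-\phi(yf_\rho^\phi(x))\big)^2d\rho\le c_\tau\big(\mathcal E(f)-\mathcal E(f_\rho^\phi)\big)^\tau\qquad\forall\,\|f\|_\infty\le1,\tag{1.2}$$

$$\log\mathcal N(\varepsilon)\le c_p\,\varepsilon^{-p}\qquad\forall\,\varepsilon>0,\tag{1.3}$$

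$$\inf_{f\in\mathcal H_\Sigma}\big\{\mathcal E(f)-\mathcal E(f_\rho^\phi)+\lambda\|f\|_\Sigma^2\big\}\le c_\beta\lambda^\beta\qquad\forall\,\lambda>0.\tag{1.4}$$

Wu, Ying and Zhou [14] also assume that, for some $q,c_q>0$,

$$\phi(t)\le c_q|t|^q\quad\forall\,|t|\ge1,\qquad\kappa:=\sup_{\sigma\in\Sigma}\|K_\sigma\|_{C(X\times X)}<\infty.\tag{1.5}$$

Set

$$\gamma_1=\frac2{\beta(4-2\tau+p\tau)+p(1-\beta)},\qquad\gamma_2=\frac2{2\beta+q(1-\beta)}.$$

Their main result [14, Theorem 5] takes $\lambda=m^{-\min\{\gamma_1,\gamma_2\}}$ and assumes (1.2)–(1.5). It asserts that for all $\varepsilon>0$ and $0<\delta<1$ there is a constant $\tilde c$, independent of $m$, such that with confidence $1-\delta$,

$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho^\phi)\le\tilde c\,m^{-\theta},\qquad\theta=\min\{\beta\gamma_1-\varepsilon,\ \beta\gamma_2\}.\tag{1.6}$$

We prove it in the following form.

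**Theorem 1.** *Assume (1.2)–(1.4), and let $\lambda=m^{-\gamma}$ with $0<\gamma\le\gamma_1$. The following hold for all $m\ge1$ and $0<\delta<1$, with constants $C$ independent of $m$ and $\delta$.*

(a) *With confidence $1-\delta$,*
$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho^\phi)+\lambda\|f_{\mathbf z}\|_\Sigma^2\le C\,\delta^{-1}m^{-\beta\gamma}.$$

(b) *If also (1.5) holds and $\gamma\le\gamma_2$, then $\delta^{-1}$ can be replaced by $\log(2/\delta)$.*

Part (a) with $\gamma=\min\{\gamma_1,\gamma_2\}$ already gives (1.6), even with $\varepsilon=0$. Part (b) is included because the proof in [14], though not the statement, gives a constant that grows only logarithmically in $1/\delta$.

The proof in [14] quotes two substantial results. One is a concentration bound for local Rademacher processes [2], which rests on Talagrand's inequality. The other is an entropy bound for such processes [10]. The proof then solves a fixed point equation and repeatedly shrinks a ball containing $f_{\mathbf z}$. This iteration causes the loss $\varepsilon$.

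The removal of the iteration and of $\varepsilon$ is not new. It comes from the oracle inequality for clipped minimizers of Steinwart, Hush and Scovel [9], developed in [8, Theorems 7.20 and 7.23]. That is the closest earlier work, and the simplest earlier route to (1.6) that we know. It combines Talagrand's inequality, peeling, and a bound on local Rademacher averages obtained from chaining and contraction. The same argument is used in the recent paper [7, Theorem B.5], and the guide [12] is likewise built on local concentration and a fixed point.

Our proof belongs to the offset method of Liang, Rakhlin and Sridharan [5], in which a negative quadratic term replaces localization. See [16] for a related symmetrization and [1] for a related chaining bound. The expectation bound in [5] uses contraction. Tail bounds require a lower isometry condition in [5] and a further concentration inequality in [4]. Two observations let us avoid all of these tools and also handle the penalty.

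* If $g$ is the excess loss, we symmetrize $g-\eta g^2$. The sample error and the difference between true and empirical second moments are then controlled by the same process.
* After projection, a single finite set approximates every $f\in\mathcal H_\Sigma$, with an error proportional to $1+\|f\|_\Sigma$. The penalty absorbs this error, so one chain serves all radii.

The other ingredients have precedents too. Chaining with geometric weights, to bound exponential moments of penalized suprema, appears in Golubev and Spokoiny [3]. Bounds that scale with a penalty are classical [11, Chapter 10]. Our nets resemble the usual nets for star-shaped hulls [6], and the linearization of (1.2) is standard (see, e.g., [13]). The proof of Theorem 1 uses no result from these works. Its only probabilistic tools are the inequalities of Jensen and Markov.

## 2. Error analysis: reduction to one supremum

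This section is deterministic. We write $\|f\|=\|f\|_\Sigma$, $Pg=\int_Zg\,d\rho$ and $P_{\mathbf z}g=\frac1m\sum_{i=1}^m g(z_i)$.

### 2.1. Projection operator

Since $\phi$ is convex and nonnegative with $\phi(1)=0$, it is nonincreasing on $(-\infty,1]$. Hence

$$\phi(y\pi(f)(x))\le\phi(yf(x)).\tag{2.1}$$

Let $L\ge1$ be a Lipschitz constant of $\phi$ on $[-1,1]$, and define the projected excess loss

$$g_f(x,y)=\phi(y\pi(f)(x))-\phi(yf_\rho^\phi(x)).$$

Then $Pg_f=\mathcal E(\pi(f))-\mathcal E(f_\rho^\phi)\ge0$, and

$$|g_f|\le2L,\qquad|g_f-g_{\tilde f}|\le L|\pi(f)-\pi(\tilde f)|,\qquad Pg_f^2\le c_\tau(Pg_f)^\tau.\tag{2.2}$$

### 2.2. Error decomposition

Let $0<\lambda\le1$ and $c_0=4\max\{L,c_\tau\}$. Put

$$r=\lambda^\beta,\qquad\eta=\frac{r^{1-\tau}}{c_0},\qquad u^2=\frac{\lambda}{r^{1-\tau}}.\tag{2.3}$$

Here $r$ is the target rate and $u>0$ is the scale at which the chain will start. Note that $\lambda\le r\le1$, $\eta\le1/(4L)$ and $u\le1$.

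By (1.4) we can fix $f_\lambda\in\mathcal H_\Sigma$ such that $\xi(x,y)=\phi(yf_\lambda(x))-\phi(yf_\rho^\phi(x))$ satisfies

$$P\xi+\lambda\|f_\lambda\|^2\le2c_\beta r.\tag{2.4}$$

Define $U_{\mathbf z}=P_{\mathbf z}\xi+\lambda\|f_\lambda\|^2$ and the *penalized sample error*

$$T_{\mathbf z}=\sup_{f\in\mathcal H_\Sigma}\Big\{(P-P_{\mathbf z})g_f-2\eta Pg_f^2-\eta u^2(1+\|f\|^2)\Big\}.$$

The function $T_{\mathbf z}$ is bounded. The pairs $(f,\|f\|)$ lie in the separable space $C(X)\times\mathbb R$, so this supremum and the later ones over $f$ reduce to countable suprema and are measurable.

**Proposition 1.** *The quantity $\Delta_{\mathbf z}=\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho^\phi)+\lambda\|f_{\mathbf z}\|^2$ satisfies*

$$0\le\Delta_{\mathbf z}\le2(T_{\mathbf z}+U_{\mathbf z}+r).$$

**Proof.** Let $g=g_{f_{\mathbf z}}$, so that $\Delta_{\mathbf z}=Pg+\lambda\|f_{\mathbf z}\|^2\ge0$. By (2.1) and (1.1), $P_{\mathbf z}g+\lambda\|f_{\mathbf z}\|^2\le U_{\mathbf z}$. Therefore

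$$\Delta_{\mathbf z}\le(P-P_{\mathbf z})g+U_{\mathbf z}\le T_{\mathbf z}+U_{\mathbf z}+2\eta Pg^2+\eta u^2(1+\|f_{\mathbf z}\|^2).$$

By (2.2) and (2.3), $2\eta Pg^2\le\frac12r^{1-\tau}(Pg)^\tau\le\frac12(r+Pg)$ and $\eta u^2\le\lambda/2$. So the last two terms add up to at most $r+\Delta_{\mathbf z}/2$. □

## 3. Sample error estimates and learning rates

We first record what Theorem 1 gives for two standard losses, and then prove it.

### 3.1. Learning rates with the hinge and least-square losses

Assume (1.3) and (1.4), and take $\gamma=\gamma_1$.

For $\phi(t)=(1-t)_+$, condition (1.2) always holds with $\tau=0$ and $c_\tau=4$. Zhang [15] showed that the excess misclassification error of $\operatorname{sgn}(f)$ is at most $\mathcal E(f)-\mathcal E(f_\rho^\phi)$ for every measurable $f$. Applying this to $\pi(f_{\mathbf z})$, we see that the excess misclassification error of $\operatorname{sgn}(f_{\mathbf z})$ is at most $C\delta^{-1}m^{-2\beta/(4\beta+p(1-\beta))}$ with confidence $1-\delta$.

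For $\phi(t)=(1-t)^2$, condition (1.2) holds with $\tau=1$ and $c_\tau=16$. The bound in Theorem 1(a) becomes $C\delta^{-1}m^{-2\beta/(2\beta+p)}$.

In both cases the exponent is no longer capped by $\beta\gamma_2$. When $\gamma_1>\gamma_2$, this gain comes with the factor $\delta^{-1}$ in place of a logarithm.

### 3.2. Proof of the main result

Everything rests on the following estimate.

**Proposition 2.** *Under (1.3), there are constants $C_1,C_2>0$, depending only on $L$, $p$ and $c_p$, such that*

$$\mathbb E\exp\big(m\eta\,T_{\mathbf z}/C_1\big)\le\exp\big(C_2u^{-p}\big).$$

We need two lemmas. The first provides nets for the whole of $\mathcal H_\Sigma$.

**Lemma 1.** *Let $\mathbf x\in X^N$, $0<\varepsilon\le1$ and $c_p'=c_p+1+1/p$. There is a finite set $F\subset\mathcal H_\Sigma$ with $\log|F|\le c_p'\varepsilon^{-p}$ such that*

$$\min_{\tilde f\in F}d_{\mathbf x}(\pi(f),\pi(\tilde f))\le(1+\|f\|)\,\varepsilon\qquad\forall f\in\mathcal H_\Sigma.$$

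**Proof.** Take a smallest $\varepsilon$-net $G$ of $B_1$, and let $F$ be the union of the dilates $kG$ over the integers $0\le k\le1/\varepsilon$. Then $\log|F|\le c_p\varepsilon^{-p}+\log(2/\varepsilon)\le c_p'\varepsilon^{-p}$.

Given $f$, let $k=\lfloor\|f\|\rfloor+1$, so that $f/k\in B_1$. If $k\le1/\varepsilon$, then $f$ is within $k\varepsilon$ of $kG$, and $\pi$ does not increase distances. Otherwise we use $0\in F$, since $d_{\mathbf x}(\pi(f),0)\le1<k\varepsilon$. □

The second lemma is the chaining step. Let $\omega$ be uniformly distributed on $\{1,-1\}^m$, and let $|v|$ denote the Euclidean norm of $v\in\mathbb R^m$.

**Lemma 2.** *Let $\nu>0$, and let $A_0=\{0\},A_1,A_2,\dots$ be nonempty finite subsets of $\mathbb R^m$ with $\log|A_j|\le\nu2^{jp}$. Put $w(v)=\sup_{j\ge0}2^j\operatorname{dist}(v,A_j)$. Then, with a constant $C_p$ depending only on $p\in(0,2)$,*

$$\mathbb E_\omega\sup_{v:\,w(v)<\infty}\exp\big(\langle\omega,v\rangle-C_pw(v)^2\big)\le e^{C_p\nu}.$$

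**Proof.** Let $\alpha=1+p/2$ and $b_j=(2^\alpha-1)2^{-j\alpha}$ for $j\ge1$. These weights sum to $1$. Since $p<\alpha<2$,

$$C_p:=\sum_{j\ge1}\Big(\frac{9\cdot4^{-j}}{2b_j}+2b_j2^{jp}\Big)<\infty.$$

The difference sets $D_j=\{a-a':a\in A_j,\ a'\in A_{j-1}\}$ satisfy $\log|D_j|\le2\nu2^{jp}$. Put $\Lambda(v)=\langle\omega,v\rangle-|v|^2/2$. The inequality $\cosh t\le e^{t^2/2}$ gives $\mathbb E_\omega e^{\Lambda(v)}\le1$ for each fixed $v$.

Given $v$ with $w(v)<\infty$, let $a_j$ be a point of $A_j$ nearest to $v$, and set $d_j=a_j-a_{j-1}\in D_j$. Then $v=\sum_{j\ge1}d_j$ and $|d_j|\le3\cdot2^{-j}w(v)$. By the choice of $C_p$,

$$\langle\omega,v\rangle-C_pw(v)^2-C_p\nu\le\sum_{j\ge1}b_j\big(\Lambda(d_j/b_j)-\log|D_j|\big).$$

By convexity, the exponential of the right side is at most

$$\sum_{j\ge1}\frac{b_j}{|D_j|}e^{\Lambda(d_j/b_j)}\le\sum_{j\ge1}\frac{b_j}{|D_j|}\sum_{d\in D_j}e^{\Lambda(d/b_j)}.$$

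The last expression does not depend on $v$, and its expectation is at most $1$. □

**Proof of Proposition 2.** Let $C_1=32L^2C_p$ and $\mu=\eta/C_1$. Take an independent copy $\mathbf z'$ of $\mathbf z$, and put

$$h_f=g_f-\eta g_f^2,\qquad v_f=\big(h_f(z_i')-h_f(z_i)\big)_{i=1}^m,\qquad Q_f=(P_{\mathbf z}+P_{\mathbf z'})g_f^2+u^2(1+\|f\|^2).$$

Expanding the definitions gives the identity

$$(P_{\mathbf z'}-P_{\mathbf z})g_f-2\eta P_{\mathbf z'}g_f^2-\eta u^2(1+\|f\|^2)=(P_{\mathbf z'}-P_{\mathbf z})h_f-\eta Q_f.$$

The mean of the left side over $\mathbf z'$ is the expression whose supremum is $T_{\mathbf z}$. Exchanging $z_i$ and $z_i'$ preserves the law of $(\mathbf z,\mathbf z')$, leaves every $Q_f$ unchanged, and reverses the sign of the $i$th coordinate of every $v_f$. Jensen's inequality, followed by these exchanges, therefore yields

$$\mathbb E\,e^{\mu mT_{\mathbf z}}\le\mathbb E_{\mathbf z,\mathbf z'}\,\mathbb E_\omega\sup_{f\in\mathcal H_\Sigma}\exp\big(\langle\omega,\mu v_f\rangle-\mu m\eta Q_f\big).\tag{3.1}$$

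Now fix $\mathbf z,\mathbf z'$, and let $\mathbf x\in X^{2m}$ list their inputs. As $\eta\le1/(4L)$, the map $t\mapsto t-\eta t^2$ is $2$-Lipschitz on $[-2L,2L]$, and it vanishes at $0$. So (2.2) and $(a-b)^2\le2a^2+2b^2$ give

$$|v_f|^2\le8mQ_f,\qquad|v_f-v_{\tilde f}|^2\le16L^2m\,d_{\mathbf x}(\pi(f),\pi(\tilde f))^2.\tag{3.2}$$

Set $A_0=\{0\}$. For $j\ge1$, let $F_j$ be the set from Lemma 1 with $\varepsilon=2^{-j}u$, and let $A_j=\{\mu v_{\tilde f}:\tilde f\in F_j\}$. These sets satisfy the hypothesis of Lemma 2 with $\nu=c_p'u^{-p}$. Using the first bound in (3.2) for $j=0$ and the second for $j\ge1$, we find

$$w(\mu v_f)^2\le\mu^2m\max\big\{8Q_f,\ 16L^2u^2(1+\|f\|)^2\big\}\le32L^2\mu^2mQ_f.$$

That is, $C_pw(\mu v_f)^2\le\mu m\eta Q_f$. By Lemma 2, the inner expectation in (3.1) is at most $e^{C_p\nu}$. The proposition follows with $C_2=C_pc_p'$. □

**Proof of Theorem 1.** Here $r=m^{-\beta\gamma}$. The letter $C$ denotes constants independent of $m$ and $\delta$.

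*Step 1: part (a).* Since $\gamma\le\gamma_1$ and $1/\gamma_1=\beta(2-\tau)+\frac p2\big(1-\beta(1-\tau)\big)$, we have

$$\frac1m\le\lambda^{1/\gamma_1}=r^{2-\tau}u^p,\qquad\text{that is,}\qquad\frac1{m\eta}\le c_0ru^p.\tag{3.3}$$

Proposition 2 and Jensen's inequality give

$$\mathbb ET_{\mathbf z}\le\frac{C_1C_2u^{-p}}{m\eta}\le c_0C_1C_2\,r.$$

By (2.4), $\mathbb EU_{\mathbf z}\le2c_\beta r$. Thus Proposition 1 bounds $\Delta_{\mathbf z}$ by a nonnegative random variable with mean at most $Cr$. Markov's inequality proves (a), and with it (1.6).

*Step 2: part (b).* Let $t=\log(2/\delta)$. By Proposition 2, Markov's inequality, (3.3) and $u\le1$, with probability at least $1-\delta/2$,

$$T_{\mathbf z}\le\frac{C_1(C_2u^{-p}+t)}{m\eta}\le c_0C_1(C_2+t)\,r.\tag{3.4}$$

It remains to bound $U_{\mathbf z}$, which involves only the fixed function $\xi$. The reproducing property and (2.4) give $\|f_\lambda\|_\infty^2\le\kappa\|f_\lambda\|^2\le2\kappa c_\beta\lambda^{\beta-1}$. Hence, by (1.5),

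$$\xi\le\phi(yf_\lambda(x))\le M:=2L+c_q\big(2\kappa c_\beta\lambda^{\beta-1}\big)^{q/2}.$$

The condition $\gamma\le\gamma_2$ gives $1/m\le r\lambda^{q(1-\beta)/2}$, so $M\le Cmr$.

Write $\xi=\xi_1+g_{f_\lambda}$. Then $0\le\xi_1\le M$ by (2.1). The means $P\xi_1$ and $Pg_{f_\lambda}$ are nonnegative, and their sum is at most $2c_\beta r$. By (2.2) and (3.3),

$$P\xi^2\le2MP\xi_1+2c_\tau(Pg_{f_\lambda})^\tau\le C(Mr+r^\tau)\le Cmr^2.$$

Choose a constant $C_3$ with $M\le C_3mr$ and $P\xi^2\le C_3^2mr^2$. Apply the inequality $e^s\le1+s+s^2$, valid for $s\le1$, to each $s=\xi(z_i)/(C_3mr)$. By independence,

$$\mathbb E\exp\Big(\frac{P_{\mathbf z}\xi}{C_3r}\Big)\le\Big(1+\frac{P\xi}{C_3mr}+\frac1m\Big)^m\le\exp\Big(\frac{P\xi}{C_3r}+1\Big).$$

Markov's inequality and (2.4) now show that $U_{\mathbf z}\le2c_\beta r+C_3(1+t)r$ with probability at least $1-\delta/2$. Together with (3.4), Proposition 1 and $t\ge\log2$, this gives $\Delta_{\mathbf z}\le Ctr$ with confidence $1-\delta$. □

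## 4. Extensions

Exact minimization in (1.1) is not needed. Suppose the objective at $f_{\mathbf z}$ exceeds its infimum by at most $\lambda^\beta$. Then Proposition 1 holds with $U_{\mathbf z}+r$ in place of $U_{\mathbf z}$, and Theorem 1 follows for all such approximate minimizers simultaneously. These always exist.

The reproducing property was used only in part (b). Part (a) therefore holds, with the same proof, for any subset of $C(X)$ that is closed under multiplication by nonnegative scalars, and any nonnegative, positively homogeneous functional in place of $\|\cdot\|_\Sigma$, provided (1.2)–(1.4) hold.
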